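\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{assumption}[thrm]{Assumption}
\newtheorem{rem}[thrm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\oq}{\overline{q}}
\newcommand{\uq}{\underline{q}}
\newcommand{\oA}{\overline{A}}
\newcommand{\uB}{\underline{B}}
\newcommand{\win}{w_{\mathrm{in}}}
\newcommand{\wfin}{w_{\mathrm{fin}}}

\title{\LARGE\bf The cost of a limited preview in time--energy speed planning of a vehicle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with a vehicle that minimizes a weighted sum of travel time and energy along a given path, under force limits and a non-convex power limit, but knows slopes and speed limits only up to a distance $L$ ahead. We determine how much it must lose, in the worst case, against a vehicle that knows the whole path. The answer is governed by the drag coefficient $\gamma$ and by the two reference speeds of Consolini, Laurini and Locatelli. If the top speed limit is below the first reference speed, a finite preview gives exact optimality, and we find the shortest one. Otherwise, for fine discretizations, the least possible loss per metre is of order $e^{-2\gamma L}/L$, and an explicit threshold rule attains this order. We also find the exact leading constant when the top speed limit does not exceed the second reference speed, which is always the case without regenerative braking. In the remaining case, receding horizon control with a fixed price for the terminal kinetic energy is worse by a factor of order at least $\gamma L$.
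\end{abstract}

\section{Introduction}
\label{sec:intro}
We study speed planning with travel time and energy as objectives, when only part of the road ahead is known. The vehicle model is that of Consolini, Laurini and Locatelli~\cite{CLL}. The path is sampled at $n$ points, a distance $h$ apart, and we use the following notation:
\begin{itemize}
\item $w_i$ is half the squared speed at point $i$ (we call it a speed for short), $l_i$ and $u_i$ are its bounds, and $\alpha_i$ is the slope angle;
\item $M$ is the mass, $P_{\max}$ the maximum power, $\mu$ the friction coefficient, $\gamma>0$ the drag coefficient per unit mass, and $\eta\in[0,1)$ the efficiency of regenerative braking;
\item $G(\alpha)=g(\sin\alpha+c\cos\alpha)$ collects gravity and rolling resistance ($c\ge0$);
\item $\lambda>0$ is the weight of energy, in seconds per joule, and $\Lambda=\lambda M$.
\end{itemize}
The force per unit mass is $f_i=(w_{i+1}-w_i)/h+\gamma w_i+G(\alpha_i)$, and the problem reads
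\begin{equation}
\label{eq:prob}
\begin{aligned}
\min_w\ \ & J(w)=\sum_{i=1}^{n-1}h\Lambda\max\{\eta f_i,f_i\}+\sum_{i=2}^{n-1}\frac{h}{\sqrt{2w_i}}\\
\text{s.t.}\ \ & -g\mu\cos\alpha_i\le f_i\le\min\Big\{g\mu\cos\alpha_i,\frac{P_{\max}}{M\sqrt{2w_i}}\Big\}, && 1\le i<n,\\
& l_i\le w_i\le u_i, && 1\le i\le n,
\end{aligned}
\end{equation}
where $l_1=u_1=\win$ and $l_n=u_n=\wfin$. The time of the first step is fixed by $\win$ and is omitted. We write $J^\star$ for the optimal value. The two \emph{reference speeds} are\footnote{The expressions printed in~\cite{CLL} differ from these by a factor $2^{1/3}$. We use the minimizers of $(2w)^{-1/2}+\Lambda\gamma w$ and $(2w)^{-1/2}+\eta\Lambda\gamma w$, which is the property that motivates the definition there.}
\[
w^+=\tfrac12(\Lambda\gamma)^{-2/3},\qquad w^-=\tfrac12(\eta\Lambda\gamma)^{-2/3},
\]
with $w^-=\infty$ if $\eta=0$. We set $v^\pm=\sqrt{2w^\pm}$.

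It is shown in~\cite{CLL} that the feasible region is a lattice, with least element $y$ and greatest element $z$. An optimal profile essentially moves among $y$, $z$, $w^+$ and $w^-$ along null-force (coasting) curves. The reference speeds do not depend on the road, and $z_i$ depends on the road ahead only within a braking distance. A null-force curve, however, can be arbitrarily long, and the right point to enter it depends on where it ends. This raises our question: \emph{how far ahead must the vehicle see, and what does it lose if it sees less?}

\subsection{Literature Review}
\subsubsection{Planning on a known road}
Reference~\cite{CLL} derives an exact convex relaxation of~\eqref{eq:prob} and an approximate $O(n^2)$ dynamic program. Both take the whole road as input. Holding speeds joined by coasting phases, selected by an adjoint variable, are classical in train control~\cite{Khm,AHPVZ}. Our price function is a clipped version of that adjoint. Backward recursions for clipped derivatives are standard in one-dimensional total variation minimization~\cite{Joh,KPR}. Our accounting of the loss curve by curve is modelled on the level-set decomposition of such problems~\cite{Hoc}.

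\subsubsection{Planning with limited preview}
Look-ahead controllers for road vehicles repeatedly solve a truncated problem. Hellstr\"om, \AA slund and Nielsen~\cite{HAN} give the terminal kinetic energy a fuel-equivalent price and evaluate the effect of the horizon length numerically. For a convex storage problem with leakage, Cruise et al.~\cite{CFGZ} identify exact forecast horizons, which depend on the instance and are not known in advance.

Worst-case guarantees come from online optimization. Lin, Goel and Wierman~\cite{LGW} obtain a competitive ratio $1+O(1/K)$ from $K$ predictions, under a growth condition on possibly non-convex costs. Exponential decay in $K$ is known for strongly convex costs with quadratic switching cost~\cite{LQL}. The closest result is that of Yu et al.~\cite{YSCYW} for unconstrained linear-quadratic control. There, receding horizon control has regret $O(\|F^K\|^2)$ per step, where $F$ is the closed-loop matrix, and this order is optimal for suitable systems. The idea of bracketing the optimum between two extreme continuations of the data appears in the lazy algorithm of Lin et al.~\cite{LWAT}.

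These results do not cover~\eqref{eq:prob}, where the force cost has a kink, the state is constrained and the feasible region is non-convex. We are not aware of any earlier worst-case analysis of preview for this problem.

\subsection{Statement of contribution}
Let $\bar w$ be the top speed limit. Let $R(L)$ be the least worst-case loss per metre achievable with preview $L=Kh$, as defined in Section~\ref{sec:roads}. Put $a=1-h\gamma$ and
\begin{equation}
\label{eq:rho}
\rho=\frac{(1-\eta)^2(1+a)}{6\gamma v^+\,(a^{-2K}-1)}\ \le\ \frac{(1-\eta)^2}{3\gamma v^+\,(e^{2\gamma L}-1)}.
\end{equation}
The right-hand side is the limit of $\rho$ as $h\to0$. We prove the following:
\begin{itemize}
\item if $\bar w<w^+$, then $R(L)=0$ exactly when $L$ reaches an explicit threshold (Theorem~\ref{thm:finite});
\item if $w^+\le\bar w\le w^-$, an explicit planner loses at most $\rho$ per stretch of length $L$, on every road and for every $L$. As $L\to\infty$, no planner does better, even in the constant: $R(L)\sim\rho/L$ (Theorem~\ref{thm:main});
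\item if $\bar w>w^-$, the order is still $\rho/L$, up to a factor that depends only on $\eta$ (Theorem~\ref{thm:main});
\item if $\bar w>w^-$, receding horizon control with any fixed terminal price in $[\eta\Lambda,\Lambda]$ misses the factor $1/L$ (Proposition~\ref{prop:rhc}).
\end{itemize}
The exponential in~\eqref{eq:rho} is what the linear-quadratic theory suggests. The factor $1/L$ has no counterpart in the bounds of~\cite{YSCYW}. It arises because a suitable planner can be misled essentially only once per preview length, although new data arrive at every step.

\subsection{Outline of the paper}
Section~\ref{sec:roads} states the assumptions and defines the regret. Section~\ref{sec:formula} expresses the regret of any profile exactly. Section~\ref{sec:planner} presents the planner and the upper bounds, and Section~\ref{sec:lower} the lower bounds and the two theorems. Section~\ref{sec:rhc} treats receding horizon control, and Section~\ref{sec:concl} concludes. Two longer proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

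\section{Roads, planners and regret}
\label{sec:roads}
The speeds reached from $w$ in one step under null force, full braking and full traction are
\begin{gather*}
N_i(w)=aw-hG(\alpha_i),\qquad \Psi_i(w)=N_i(w)-hg\mu\cos\alpha_i,\\
\Phi_i(w)=N_i(w)+h\min\Big\{g\mu\cos\alpha_i,\frac{P_{\max}}{M\sqrt{2w}}\Big\}.
\end{gather*}
The force constraints thus read $\Psi_i(w_i)\le w_{i+1}\le\Phi_i(w_i)$.

Fix $\bar\alpha\in(0,\pi/2)$ and $\bar w>0$, and let $w^\circ=\min\{\bar w,w^+\}$. A \emph{road} is an instance $(\alpha_i,l_i,u_i)_{i\le n}$ of~\eqref{eq:prob} with $|\alpha_i|\le\bar\alpha$ and $0\le l_i\le u_i\le\bar w$, with $u_i>0$ for $1<i<n$, and with
\begin{equation}
\label{eq:viable}
\Phi_i(l_i)\ge l_{i+1},\qquad \Psi_i(u_i)\le u_{i+1},\qquad 1\le i<n.
\end{equation}

\begin{assumption}
\label{ass}
For all slopes with $|\alpha|\le\bar\alpha$:
\begin{itemize}
\item[(a)] $h\gamma\le1/2$, and the full-traction map is nondecreasing on $[0,\infty)$;
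\item[(b)] $\min\{g\mu\cos\alpha,\,P_{\max}/(M\sqrt{2w^\circ})\}>\gamma w^\circ+G(\alpha)$;
\item[(c)] $g\mu\cos\alpha+G(\alpha)>0$;
\item[(d)] $\gamma\bar w+G(-\bar\alpha)\le0$.
\end{itemize}
\end{assumption}
This assumption holds throughout. Parts (a)--(c) are versions of the conditions of~\cite{CLL}: the step is small, the vehicle can accelerate at $w^\circ$, and it can brake. They give $\Phi_i(w)>w$ on $[0,w^\circ]$ and $\Psi_i(w)<w$ on $[0,\infty)$. Part (d) is used only for lower bounds. It ensures that each speed in $[0,\bar w]$ is maintained under null force on some admissible slope.

\begin{rem}
Condition~\eqref{eq:viable} says that a vehicle within the bounds can stay within them. The backward bound-tightening passes of~\cite{CLL} bring any feasible instance to this form without changing its feasible region. If $\wfin=0$, they give $l_i=0$ for $i>1$, and $u_i$ depends on the original data within one worst-case braking distance. A vehicle that reads untightened limits needs this much additional preview.
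\end{rem}

A \emph{planner with preview $L=Kh$}, $K\ge1$, is a deterministic rule that chooses each $w_i$ as a function of $n$ and of the data $(\alpha_j,l_j,u_j)$ with $j<i+K$. It must return a feasible profile of finite cost on every road. Its \emph{regret} is $J(w)-J^\star$, and
\[
R(L)=\inf_{\text{planners}}\ \limsup_{n\to\infty}\ \sup_{\text{roads with $n$ points}}\ \frac{J(w)-J^\star}{nh}.
\]

\section{An exact formula for the regret}
\label{sec:formula}
A \emph{null-force curve}, or simply a \emph{curve}, is a real sequence $x$ with $x_{j+1}=N_j(x_j)$ for all $j$. It need not respect the bounds. Exactly one curve passes through each point $(i,w)$. Curves are totally ordered, and the gap between two of them is multiplied by $a$ at each step.

Let $\tau(w)=h(2w)^{-3/2}$ be the time saved in one step per unit increase of $w$. Then
\begin{equation}
\label{eq:tau}
\tau(w^+)=(1-a)\Lambda,\qquad \tau(w^-)=(1-a)\eta\Lambda.
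\end{equation}
Write $\Pi_I$ for the projection onto an interval $I$. For $w\in\mathbb R$ and $\pi\in[\eta\Lambda,\Lambda]$, define
\[
T_j(w,\pi)=
\begin{cases}
\Lambda & w\le l_j,\\
\Pi_{[\eta\Lambda,\Lambda]}\big(\tau(w)+a\pi\big) & l_j<w\le u_j,\\
\eta\Lambda & w>u_j.
\end{cases}
\]
A \emph{price sequence} along a curve $x$ is a solution of $\pi_j=T_j(x_j,\pi_{j+1})$.

\begin{lem}
\label{lem:T}
The map $T_j$ is nonincreasing in $w$, and it is nondecreasing and $a$-Lipschitz in $\pi$. Let $\pi,\pi'$ be price sequences along $x$ on $\{i,\ldots,i+K\}$ with $\pi_i<\pi'_i$. Then $l_j<x_j\le u_j$ for $i\le j<i+K$, and for $0\le k\le K$,
\begin{equation}
\label{eq:sums}
S_k+a^k\pi_{i+k}\le\pi_i<\pi'_i\le S_k+a^k\pi'_{i+k},\qquad\text{where } S_k=\sum_{\ell=0}^{k-1}a^\ell\tau(x_{i+\ell}).
\end{equation}
\end{lem}
\begin{proof}
The first sentence is immediate. If $\pi_j<\pi_j'$ with $j<i+K$, then $l_j<x_j\le u_j$ and $\pi_{j+1}<\pi'_{j+1}$. Since $\pi_j<\Lambda$, the projection has not lowered it, so $\pi_j\ge\tau(x_j)+a\pi_{j+1}$. Since $\pi'_j>\eta\Lambda$, likewise $\pi'_j\le\tau(x_j)+a\pi'_{j+1}$. Iterating from $j=i$ gives the claim.
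\end{proof}

Since $l_n=u_n$, the map $T_n$ does not depend on $\pi$. We define the \emph{price} of kinetic energy by
\[
q_n(w)=T_n(w,\cdot),\qquad q_j(w)=T_j\big(w,q_{j+1}(N_j(w))\big).
\]
Each $q_j$ is nonincreasing. The \emph{traction} and \emph{braking thresholds} are
\[
A_j=\sup\{w\mid q_j(w)=\Lambda\},\qquad B_j=\inf\{w\mid q_j(w)=\eta\Lambda\}.
\]
From the definition of $T_j$ and from~\eqref{eq:tau},
\begin{equation}
\label{eq:AB}
l_j\le A_j\le B_j\le u_j,\qquad A_j\le\max\{l_j,w^\circ\},\qquad B_j\ge\min\{u_j,w^-\}.
\end{equation}
Moreover $A_j>0$ for $1<j<n$, because $\tau(w)\to\infty$ as $w\to0$.

For a profile $w$ and $2\le i\le n$, let
\[
U_i(w)=
\begin{cases}
\int_{N_{i-1}(w_{i-1})}^{w_i}(\Lambda-q_i(s))\,ds & f_{i-1}\ge0,\\[4pt]
\int_{w_i}^{N_{i-1}(w_{i-1})}(q_i(s)-\eta\Lambda)\,ds & f_{i-1}<0.
\end{cases}
\]
This is the nonnegative loss from buying kinetic energy above its price or selling it below. For $1<i<n$ and positive $w_i\in[l_i,u_i]$, let
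\[
V_i(w_i)=\int_{A_i}^{w_i}(q_i(s)-p_i(s))\,ds,\qquad\text{where } p_i(s)=\tau(s)+aq_{i+1}(N_i(s)).
\]
On $(l_i,u_i]$, $q_i$ is the projection of the decreasing function $p_i$. Hence $V_i$ is nonincreasing to the left of $A_i$, zero on $[A_i,B_i]$, and nondecreasing to the right of $B_i$. Let $V_i^\star\ge0$ be its infimum over $[y_i,z_i]$, where $y_i$ and $z_i$ are the least and greatest feasible values of $w_i$.

\begin{prop}
\label{prop:formula}
Every feasible profile of finite cost satisfies
\begin{equation}
\label{eq:formula}
J(w)-J^\star=\sum_{i=2}^nU_i(w)+\sum_{i=2}^{n-1}\big(V_i(w_i)-V_i^\star\big).
\end{equation}
Moreover, let $A_i\le A_i'\le B_i'\le B_i$, and define $w_1=\win$ and
\begin{equation}
\label{eq:rule}
w_i=\Pi_{[\Psi_{i-1}(w_{i-1}),\,\Phi_{i-1}(w_{i-1})]}\Big(\Pi_{[A_i',B_i']}\big(N_{i-1}(w_{i-1})\big)\Big).
\end{equation}
This profile is feasible and has regret $\sum_iU_i(w)$. It is optimal if $A'=A$ and $B'=B$.
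\end{prop}
\begin{proof}
Let $Q_i$ be a primitive of $q_i$. Then
\[
h\Lambda\max\{\eta f_{i-1},f_{i-1}\}=U_i(w)+Q_i(w_i)-Q_i(N_{i-1}(w_{i-1})).
\]
Sum over $i$ and add the travel time. Apart from the terms $U_i$, the variable $w_i$, $1<i<n$, enters through $Q_i(w_i)-Q_{i+1}(N_i(w_i))+h/\sqrt{2w_i}$, which is a primitive of $q_i-p_i$. So $J=\sum U_i+\sum V_i$, up to a constant that depends only on the road.

Now let $w$ be given by~\eqref{eq:rule}. If $w_{i-1}\in[l_{i-1},u_{i-1}]$, then by~\eqref{eq:viable} the outer interval in~\eqref{eq:rule} meets $[l_i,u_i]$. The inner projection lies in $[l_i,u_i]$, hence so does $w_i$. Also $w_i\ge\min\{A_i,\Phi_{i-1}(0)\}>0$ for $1<i<n$. Thus $w$ is feasible and has finite cost.

We show by induction that $w_i<A_i$ implies $w_i=z_i$. In this case $w_i=\Phi_{i-1}(w_{i-1})$, so it suffices to show $w_{i-1}=z_{i-1}$. This is clear if $w_{i-1}=u_{i-1}$, which covers $i=2$. Otherwise, $l_i\le w_i<A_i$ and~\eqref{eq:AB} give $A_i\le w^\circ<\Phi_{i-1}(w^\circ)$, so $w_{i-1}<w^+$. Also $N_{i-1}(w_{i-1})<A_i$. For $s$ slightly above $w_{i-1}$ we therefore have $p_{i-1}(s)=\tau(s)+a\Lambda>\Lambda$. So $w_{i-1}<A_{i-1}$, and the induction hypothesis applies.

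Similarly, $w_i>B_i$ implies $w_i=y_i$. Here $w_i=\Psi_{i-1}(w_{i-1})$, and we are done if $w_{i-1}=l_{i-1}$. Otherwise~\eqref{eq:AB} gives $w_{i-1}>w_i>B_i\ge w^-$. Then $p_{i-1}(s)=\tau(s)+a\eta\Lambda<\eta\Lambda$ for $s$ slightly below $w_{i-1}$, so $w_{i-1}>B_{i-1}$.

It follows that $V_i(w_i)=V_i^\star$ for all $i$. Finally, rule~\eqref{eq:rule} has the property
\begin{equation}
\label{eq:signs}
f_{i-1}>0\implies w_i\le A_i',\qquad f_{i-1}<0\implies w_i\ge B_i'.
\end{equation}
For $A'=A$ and $B'=B$ this gives $U_i(w)=0$. That profile then minimizes every $U_i$ and every $V_i$ over the feasible region, which proves all the claims.
\end{proof}

\section{A planner with limited preview}
\label{sec:planner}
Along the curve through $(i,w)$, consider the two price sequences started at index $i+K$ from $\Lambda$ and from $\eta\Lambda$. Let $\oq_i(w)$ and $\uq_i(w)$ be their values at index $i$. If $i+K>n$, set $\oq_i=\uq_i=q_i$. Both functions are nonincreasing and use only data of index below $i+K$. By Lemma~\ref{lem:T},
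\begin{equation}
\label{eq:eps}
\uq_i\le q_i\le\oq_i\le\uq_i+\eps,\qquad\text{where }\eps=(1-\eta)\Lambda a^K.
\end{equation}

\begin{algorithm}[ht]
\caption{\label{alg}Speed planning with preview $K$}
\begin{algorithmic}[1]
\State Set $w_1=\win$
\For{$i=2,\ldots,n$}
\State Set $\oA_i=\sup\{w\mid\oq_i(w)=\Lambda\}$ and $\uB_i=\inf\{w\mid\uq_i(w)=\eta\Lambda\}$
\State Compute $w_i$ from~\eqref{eq:rule} with $A_i'=\oA_i$ and $B_i'=\uB_i$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} applies traction or brakes as soon as \emph{one} of the two extreme prices calls for it. Evaluating $\oq_i$ or $\uq_i$ takes $O(K)$ operations, and the thresholds can be located by bisection.

Since $\eps<(1-\eta)\Lambda$, no speed has both $\oq_i=\Lambda$ and $\uq_i=\eta\Lambda$. Hence $A_i\le\oA_i\le\uB_i\le B_i$. By Proposition~\ref{prop:formula}, the algorithm is a planner and its regret is $\sum_iU_i(w)$.

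We first bound the error of a single decision. Let
\[
m=\frac{3}{(v^+)^5},\qquad \chi=hm\sum_{k=0}^{K-1}a^{2k},\qquad \delta=\frac{\eps}{\chi}.
\]
Then $\tau'(w^+)=-hm$. Using $\Lambda\gamma=(v^+)^{-3}$, one checks that the quantity in~\eqref{eq:rho} is $\rho=\eps\delta/2=\chi\delta^2/2$.

\begin{lem}
\label{lem:one}
On every road and for every $i$,
\[
\oA_i-A_i\le\delta,\qquad \int_{A_i}^{\oA_i}(\Lambda-q_i(s))\,ds\le\rho.
\]
If $a^K\le\eta/4$, then also $B_i-\uB_i\le(2/\eta)^{10/3}\delta$.
\end{lem}
\begin{proof}
Let $w$ lie in $(A_i,\oA_i)$ or in $(\uB_i,B_i)$, and let $x$ be the curve through $(i,w)$. In both cases two price sequences along $x$ differ at $i$, so Lemma~\ref{lem:T} applies. View $S_k$ as a function of $w$. Let $\bar\tau$ be the mean of $\tau(x_{i+k})$, $0\le k<K$, with weights $a^{2k}$. Since $-\tau'=hm\,(\tau/\tau(w^+))^{5/3}$, Jensen's inequality gives
\begin{equation}
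\label{eq:jensen}
-S_K'(w)=-\sum_{k=0}^{K-1}a^{2k}\tau'(x_{i+k})\ge\chi\Big(\frac{\bar\tau}{\tau(w^+)}\Big)^{5/3}.
\end{equation}
Summation by parts gives
\begin{equation}
\label{eq:abel}
\sum_{k=0}^{K-1}a^{2k}\tau(x_{i+k})=\sum_{k=1}^K(a^{k-1}-a^k)S_k+a^KS_K.
\end{equation}

On $(A_i,\oA_i)$ we have $q_i<\oq_i=\Lambda$. By~\eqref{eq:sums}, $S_k\ge\Lambda(1-a^k)$ for all $k\le K$. By~\eqref{eq:tau}, these lower bounds are the values of $S_k$ for the constant sequence $w^+$. So~\eqref{eq:abel} gives $\bar\tau\ge\tau(w^+)$, and $S_K'\le-\chi$ on the whole interval. Hence $S_K(w)\ge\Lambda(1-a^K)+\chi(\oA_i-w)$. Since~\eqref{eq:sums} also gives $q_i(w)\ge S_K(w)+a^K\eta\Lambda$, we obtain
\[
0<\Lambda-q_i(w)\le\eps-\chi(\oA_i-w).
\]
The first two claims follow.

On $(\uB_i,B_i)$ we have $\eta\Lambda=\uq_i<q_i$. By~\eqref{eq:sums}, $S_k\ge\Lambda(\eta-a^k)$ and $S_K\le\eta\Lambda(1-a^K)$. Thus $S_K$ stays in an interval of length $\eps$. As also $S_k\ge0$, the right-hand side of~\eqref{eq:abel} is at least $\Lambda\int_{a^K}^\eta(\eta-s)\,ds\ge\Lambda\eta^2/4$. The weights sum to at most $1/(1-a)$, so $\bar\tau\ge\tau(w^+)\eta^2/4$. The last claim now follows from~\eqref{eq:jensen}.
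\end{proof}

Next we show that the errors of $K$ consecutive decisions do not add up. Let $w$ be a profile, and disregard the finitely many curves through the points $(i,w_i)$. A curve $x$ is \emph{crossed upward} at step $i$ if $w_{i-1}<x_{i-1}$ and $w_i>x_i$. The \emph{loss} of this crossing is $\Lambda-q_i(x_i)$. A \emph{downward} crossing is defined by the reverse inequalities, and its loss is $q_i(x_i)-\eta\Lambda$. A crossing with positive loss is called \emph{wrong}. The term $U_i(w)$ is the integral of the loss, with respect to $x_i$, over the curves crossed at step $i$.

Suppose that Algorithm~\ref{alg} crosses $x$ at step $i$. Let $\pi$ be the price sequence along $x$ that defines $\oq_i(x_i)$ if the crossing is upward, and $\uq_i(x_i)$ if it is downward. By~\eqref{eq:signs}, the loss equals $|\pi_i-q_i(x_i)|$, so it is at most $\eps$. If the crossing is wrong, Lemma~\ref{lem:T} gives
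\begin{equation}
\label{eq:wrong}
x_j\le u_j\quad\text{and}\quad 0<\text{loss}\le a^{j-i}\,|\pi_j-q_j(x_j)|\qquad\text{for } i\le j<i+K.
\end{equation}

\begin{prop}
\label{prop:upper1}
If $\bar w\le w^-$, the regret of Algorithm~\ref{alg} on any road is at most $\lceil(n-1)/K\rceil\rho$.
\end{prop}
\begin{proof}
The last bound in~\eqref{eq:AB} also holds for $\uB_i$, for the same reason, so $\uB_i=u_i$. Hence a curve is crossed downward only where it exceeds the upper bound, and such crossings have no loss.

Take a block of at most $K$ consecutive steps. We may assume that it contains an upward crossing. Let $j$ be its last step with one, and suppose that $x$ is wrongly crossed upward at a step $i$ of the block. By~\eqref{eq:wrong}, $x$ respects the upper bounds in the rest of the block, so it is not crossed again there. In particular $x_j<w_j\le\oA_j$. By~\eqref{eq:wrong} again, the loss is at most $a^{j-i}(\Lambda-q_j(x_j))$, while $dx_j=a^{j-i}dx_i$. Each curve is counted at most once, so
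\[
\sum_{i\text{ in the block}}U_i(w)\le\int_{-\infty}^{\oA_j}(\Lambda-q_j(s))\,ds\le\rho
\]
by Lemma~\ref{lem:one}. Summing over the blocks completes the proof.
\end{proof}

If $\bar w>w^-$, the vehicle may brake below the limit, and one curve can be crossed wrongly many times in a block. The losses then decay geometrically away from at most four steps of the block. This leads to the following bound, proved in Appendix~\ref{app:upper}. We have not optimized its constant.

\begin{prop}
\label{prop:upper2}
Let $\eta>0$ and $a^K\le\eta/4$. For any $\bar w$, the regret of Algorithm~\ref{alg} on any road is at most $\lceil(n-1)/K\rceil\,C_\eta\,\rho$, where
$C_\eta=\frac{36}{1-\eta}\big(1+(2/\eta)^{10/3}\big)$.
\end{prop}

\section{Lower bounds and the minimax regret}
\label{sec:lower}
Our lower bounds use roads on which the speed limit is almost $w^\circ$ and null force almost maintains that speed. Fix $\nu>0$ such that $3\nu$ is at most each of $g\mu\cos\bar\alpha$, $P_{\max}/(M\sqrt{2\bar w})$, $\gamma w^\circ$ and the least slack in Assumption~\ref{ass}(b). It does not depend on $h$.

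Choose \emph{bumps} $b_i\in[0,h\nu]$ and \emph{dips} $D_i\in[0,\nu/\gamma]$, with $D_1=D_n=0$ and $|D_{i+1}-D_i|\le h\nu$. The corresponding \emph{test road} has $\win=\wfin=w^\circ$ and
\[
u_i=w^\circ-D_i,\qquad G(\alpha_i)=-\gamma w^\circ+b_i/h.
\]
Such slopes exist by Assumption~\ref{ass}(d). The \emph{deficit} $\xi_j=w^\circ-x_j$ of a curve then obeys $\xi_{j+1}=a\xi_j+b_j$. The lower bounds are those forced by the final speed, namely $l_i=\min\{w\ge0\mid\Phi_i(w)\ge l_{i+1}\}$ for $1<i<n$. They vanish outside a final stretch whose length is bounded independently of $n$. All bumps and dips will be placed before that stretch.

\begin{lem}
\label{lem:test}
A test road is a road. For $1<i<n$, it has the following properties:
\begin{itemize}
\item[(i)] $V_i^\star=0$, and $V_i(w)\ge\frac{hm}{2}(A_i-w)^2$ for positive $w\in[l_i,A_i]$;
\item[(ii)] if $D_j=0$ for $i\le j<i+K'$, then $\oA_i$ computed with preview $K'$ equals $w^\circ$;
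\item[(iii)] if a curve has $l_j<x_j\le u_j$ for $i\le j<j^*$ and $x_{j^*}>u_{j^*}$, then
\[
q_i(x_i)\le\sum_{j=i}^{j^*-1}a^{j-i}\tau(x_j)+a^{j^*-i}\eta\Lambda.
\]
\end{itemize}
\end{lem}
\begin{proof}
The profile $u$ has $hf_i=D_i-D_{i+1}-h\gamma D_i+b_i$. Thus $|f_i|\le3\nu$, and $u$ satisfies the force constraints. This gives $l\le u$ and~\eqref{eq:viable}.

By~\eqref{eq:AB}, $B_i=u_i$, so $V_i^\star=V_i(u_i)=0$. For $l_i<s<A_i\le w^+$ we have $p_i(s)-\Lambda\ge\tau(s)-\tau(A_i)\ge hm(A_i-s)$. Integrating gives (i).

A curve with $x_i\le w^\circ$ stays at or below $w^\circ$, and $\tau\ge(1-a)\Lambda$ on $(0,w^\circ]$. So $T_j(x_j,\Lambda)=\Lambda$ wherever there is no dip, which gives (ii). The same bound on $\tau$ shows that in (iii) the projection in $T_j$ never raises its argument.
\end{proof}

We start with low speed limits.

\begin{thrm}
\label{thm:finite}
Let $\bar w<w^+$ and $\theta=(w^+/\bar w)^{3/2}$. If
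\begin{equation}
\label{eq:horizon}
a^K\le\frac{\theta-1}{\theta-\eta},
\end{equation}
then Algorithm~\ref{alg} returns an optimal profile on every road. Otherwise $R(L)>0$. In particular, the preview $L^\star=\gamma^{-1}\ln\frac{\theta-\eta}{\theta-1}$ suffices for every $h$, and no shorter one suffices as $h\to0$.
\end{thrm}
\begin{proof}
If $\uq_i(w)<\oq_i(w)$ for some $i$ and $w$, then Lemma~\ref{lem:T} and $\tau(\bar w)=\theta(1-a)\Lambda$ give
\[
\Lambda>\uq_i(w)\ge\theta\Lambda(1-a^K)+a^K\eta\Lambda.
\]
The inequality between the outer terms is the negation of~\eqref{eq:horizon}. So under~\eqref{eq:horizon} the algorithm uses the exact thresholds.

Let $K^\star$ be the least integer satisfying~\eqref{eq:horizon}, and take a planner with $K<K^\star$. Choose $\xi\in(0,h\nu/2]$ so small that
\[
\zeta=\Lambda-\tau(\bar w-\xi)\frac{1-a^K}{1-a}-a^K\eta\Lambda>0.
\]
Mark steps $i$ that are $K^\star+2$ apart. Set $b_{i-1}=\xi$ at each of them, so that $N_{i-1}(w_{i-1})\le\bar w-\xi$. Taking the marked steps in order, set $D_{i+K}=2\xi$ if the planner chooses $w_i\ge\bar w-\xi/2$. This does not alter $w_2,\ldots,w_i$. All other bumps and dips are zero.

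If the dip is placed, Lemma~\ref{lem:test}(iii) gives $q_i\le\Lambda-\zeta$ on $(\bar w-\xi,\bar w)$, so $U_i\ge\zeta\xi/2$. If it is not, there is no dip within $K^\star$ steps. Then $A_i=\bar w$, by Lemma~\ref{lem:test}(ii) and the first part of the proof, so $V_i(w_i)\ge hm\xi^2/8$. By~\eqref{eq:formula}, each marked step adds a fixed positive amount to the regret.
\end{proof}

When $\bar w\ge w^+$, a sharper version of this construction is needed, because a planner can hedge against a single bump by making up only part of the lost speed. We therefore place many bumps within a small fraction of one preview length. Hedging at all of them is too expensive, and a dip is placed as soon as the planner stops hedging. The details are in Appendix~\ref{app:lower}.

\begin{prop}
\label{prop:lower}
If $\bar w\ge w^+$, then $R(L)\ge(1-o(1))\rho/L$ as $L\to\infty$, uniformly over the steps $h$ allowed by Assumption~\ref{ass}.
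\end{prop}

Since $R$ is nonincreasing in $L$, Propositions~\ref{prop:upper1}, \ref{prop:upper2} and~\ref{prop:lower} yield our main result.

\begin{thrm}
\label{thm:main}
Let $\bar w\ge w^+$, and let $\rho$ be given by~\eqref{eq:rho}. Then $R(L)>0$ for every $L$. As $L\to\infty$, uniformly in $h$,
\[
(1-o(1))\frac{\rho}{L}\ \le\ R(L)\ \le\
\begin{cases}
\rho/L & \text{if }\bar w\le w^-,\\
C_\eta\,\rho/L & \text{if }\bar w>w^-.
\end{cases}
\]
Algorithm~\ref{alg} achieves both upper bounds, and the first one holds for every $L$.
\end{thrm}

\begin{rem}
For the Fiat 500e of~\cite{CLL}, with the weight $\lambda=5\cdot10^{-4}$ suggested there, $1/\gamma\approx3.4$ km, $v^+\approx62$ km/h and $v^-\approx69$ km/h. Theorem~\ref{thm:finite} gives $L^\star\approx130$ m under a $30$ km/h limit and $L^\star\approx1$ km under a $50$ km/h limit.

For any vehicle with $\bar w\le w^-$, the long-run regret, as a fraction of the time needed to cover the road at speed $v^+$, is at most
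\[
\frac{(1-\eta)^2}{3\gamma L\,(e^{2\gamma L}-1)}.
\]
This does not depend on $\lambda$, on the power or on the slopes. For $\eta=0$ it is about $5.2\%$ at $\gamma L=1$ and $0.31\%$ at $\gamma L=2$.
\end{rem}

\section{Comparison with receding horizon control}
\label{sec:rhc}
Fix a terminal price $\pi\in[\eta\Lambda,\Lambda]$. As long as the end of the road is out of sight, the \emph{receding horizon planner} minimizes
\begin{equation}
\label{eq:rhc}
\sum_{j=i-1}^{i+K-1}h\Lambda\max\{\eta f_j,f_j\}+\sum_{j=i}^{i+K-1}\frac{h}{\sqrt{2w_j}}-\pi w_{i+K}
\end{equation}
over $w_i,\ldots,w_{i+K}$ under the visible constraints, and applies $w_i$.

\begin{prop}
\label{prop:rhc}
Suppose that $\pi<\Lambda$ and $\bar w\ge w^+$, or that $\pi>\eta\Lambda$ and $\bar w>w^-$. Then, as $L\to\infty$, the worst-case long-run regret per metre of the receding horizon planner is $\Omega(a^{2K})=\Omega(\gamma L\,R(L))$. If $\bar w>w^-$, this covers every $\pi\in[\eta\Lambda,\Lambda]$.
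\end{prop}
\begin{proof}
Let $(\Lambda_0,w_0)=(\Lambda,w^+)$ in the first case and $(\eta\Lambda,w^-)$ in the second. Put $\hat\Lambda=\Lambda_0+a^K(\Lambda_0-\pi)$, and define $\hat w$ by $\tau(\hat w)=(1-a)\hat\Lambda$. For large $L$ we have $0<\hat w\le\bar w$, and $|\hat w-w_0|$ is of order $a^K$. Take the constant slope with $N_j(\hat w)=\hat w$. Let $\win=\hat w$ and $\wfin=0$, and let the speed limit be $\bar w$ up to the final braking stretch.

The numbers $\pi_j=\hat\Lambda+a^{i+K-j}(\pi-\hat\Lambda)$, $i\le j\le i+K$, lie between $\pi$ and $\Lambda_0$, and they satisfy $\pi_j-a\pi_{j+1}=\tau(\hat w)$. Since $\Lambda\max\{\eta f_j,f_j\}\ge\pi_{j+1}f_j$, the objective~\eqref{eq:rhc} is at least a constant plus
\[
\sum_{j=i}^{i+K-1}\Big(\frac{h}{\sqrt{2w_j}}+\tau(\hat w)w_j\Big),
\]
with equality under null force. Each summand has the unique minimizer $\hat w$. So the planner stays at $\hat w$ until the final stretch comes into view.

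A competing profile moves to $w_0$ in a bounded number of steps and holds it until the final stretch. It saves $\varphi(\hat w)-\varphi(w_0)$ per metre, where $\varphi(w)=(2w)^{-1/2}+\Lambda_0\gamma w$. As $w_0$ is a nondegenerate minimizer of $\varphi$, the saving is of order $a^{2K}$.
\end{proof}

The lazy counterpart of Algorithm~\ref{alg}, in the spirit of~\cite{LWAT}, acts only when \emph{both} extreme prices call for it. It also stays at $\hat w$ on the first road above with $\pi=\eta\Lambda$, so it misses the factor $1/L$ as well.

\section{Conclusions}
\label{sec:concl}
We have determined the worst-case cost of a limited preview in time--energy speed planning. The first reference speed separates two regimes. When the top speed limit is below it, an explicit finite preview is necessary and sufficient for optimality. Otherwise every planner loses on some road, and the least loss per metre is of order $\rho/L$. Up to the second reference speed, it is asymptotically equal to $\rho/L$. A single threshold rule achieves all these bounds.

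Two questions remain open. The first is the exact constant when $\bar w>w^-$. The second concerns vehicles, such as heavy trucks, that violate Assumption~\ref{ass}(b). Their optimal profiles can contain full-traction phases away from $y$ and $z$, and Proposition~\ref{prop:formula} no longer applies.

\appendix
\section{Proof of Proposition~\ref{prop:upper2}}
\label{app:upper}
Fix a block of at most $K$ consecutive steps. All steps below belong to it. It suffices to show that $\sum_iU_i\le C_\eta\rho$ over the block.

\paragraph{Step 1: the losses decay geometrically.}
We claim that there are steps $j_1,j_2$ such that each upward crossing, at step $i$ say, has loss at most $2\eps a^{j-i}$ for some $j\in\{j_1,j_2\}$ with $j\ge i$.

Let $j_1$ be the last step with an upward crossing, and let $\hat x$ be a curve crossed there. Then $q_{j_1}(\hat x_{j_1})\ge\Lambda-\eps$. Let $j_2$ be the last step before $j_1$ at which $\hat x$ is crossed downward, or $j_2=j_1$ if there is none. Consider a wrong upward crossing of $x$ at step $i$, with $\pi$ as in~\eqref{eq:wrong}.
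\begin{itemize}
\item If $i=j_1$, the loss is at most $\eps$.
\item If $x\le\hat x$, then $q_{j_1}(x_{j_1})\ge\Lambda-\eps$. By~\eqref{eq:wrong}, the loss is at most $\eps a^{j_1-i}$.
\item If $i<j_1$ and $x>\hat x$, the profile is above $\hat x$ at $i$ and below it at $j_1-1$. Hence $i<j_2<j_1$, and $q_{j_2}(\hat x_{j_2})\le\eta\Lambda+\eps$. Now $\pi_{j_1}\le\Lambda\le q_{j_1}(\hat x_{j_1})+\eps$. Since $x>\hat x$, the first sentence of Lemma~\ref{lem:T} propagates this backward to
\[
\pi_{j_2}\le q_{j_2}(\hat x_{j_2})+\eps\le\eta\Lambda+2\eps.
\]
By~\eqref{eq:wrong}, the loss is at most $2\eps a^{j_2-i}$.
\end{itemize}
This proves the claim. The argument uses only monotonicity and the Lipschitz bound. Reversing all orders therefore gives the same claim for downward crossings, with its own pair of steps.

\paragraph{Step 2: few curves are crossed wrongly in a short stretch.}
Let $\kappa=(1+3\eta)/(3+\eta)$, and let $s$ be the least integer with $a^s\le\kappa$. Let $I$ consist of at most $s$ consecutive steps, so that $a^{j-i}>\kappa$ for $i,j\in I$.

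Suppose that a curve $x$ is crossed downward at $i$ and upward at $j>i$, and that $x_k\le u_k$ for $i\le k<j$. For these $k$ we have $T_k(x_k,\pi)\ge a\pi$, so
\[
\eta\Lambda+\eps\ge q_i(x_i)\ge a^{j-i}q_j(x_j)\ge a^{j-i}(\Lambda-\eps).
\]
Since $\eps\le(1-\eta)\Lambda/4$, this gives $a^{j-i}\le\kappa$. Thus no such pair of crossings occurs within $I$.

Now let $x$ be wrongly crossed upward at $i\in I$, and let $j$ be the last step of $I$ with an upward crossing. We show that the profile stays above $x$ on $\{i,\ldots,j\}$. Otherwise it first falls below $x$ at some step $k<j$. Let $k'\le j$ be the first step after $k$ with an upward crossing. Take a curve slightly above the one through $(k'-1,w_{k'-1})$. It lies below $x$, so by~\eqref{eq:wrong} it respects the upper bounds. It is crossed downward at a step in $\{k,\ldots,k'-1\}$ and upward at $k'$, which we have just excluded.

Hence $x$ is crossed upward only once in $\{i,\ldots,j\}$, and $x_j<w_j\le\oA_j$. By~\eqref{eq:wrong}, $q_j(x_j)<\Lambda$, so $x_j\ge A_j$. Let $E_i$ be the set of values $x_i$ of the curves wrongly crossed upward at $i$. The maps $x_i\mapsto x_j$ send the sets $E_i$, $i\in I$, to disjoint subsets of $[A_j,\oA_j]$, and they multiply lengths by more than $\kappa$. By Lemma~\ref{lem:one},
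\[
\sum_{i\in I}|E_i|\le\delta/\kappa.
\]

A curve wrongly crossed downward at $i\in I$ respects the upper bounds by~\eqref{eq:wrong}, so it is not crossed again in $I$. At the last step $j$ of $I$ with a downward crossing, it therefore lies in $[\uB_j,B_j]$. The corresponding total length is at most $(2/\eta)^{10/3}\delta/\kappa$.

\paragraph{Step 3: summation.}
For $j\in\{j_1,j_2\}$, cut the steps $i\le j$ into stretches of $s$ steps, going backward from $j$. In stretch number $k=0,1,\ldots$ we have $a^{j-i}\le\kappa^k$. By Steps 1 and 2, the upward crossings contribute at most
\[
2\sum_{k\ge0}2\eps\kappa^k\,\frac{\delta}{\kappa}=\frac{8\rho}{\kappa(1-\kappa)}\le\frac{36\rho}{1-\eta},
\]
because $\kappa(1-\kappa)=2(1-\eta)(1+3\eta)/(3+\eta)^2\ge\frac29(1-\eta)$. The downward crossings contribute at most $(2/\eta)^{10/3}$ times this bound.\qed

\section{Proof of Proposition~\ref{prop:lower}}
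\label{app:lower}
Here $w^\circ=w^+$. Fix a planner and $\sigma\in(0,1/19)$. Let
\[
t=\lceil\sigma/(h\gamma)\rceil,\qquad Z=\lceil4/\sigma^3\rceil,
\]
and let $r\ge2t$ be the least integer with $a^{r-2t}\le\sigma$. Then $(t-1)h\gamma\le\sigma\le th\gamma$ and $a^{t-1}\ge1-\sigma$. The length $rh$ is bounded in terms of $\sigma$ and $\gamma$ only. Put $\chi_\infty=hm/(1-a^2)$, which lies in $[m/(2\gamma),m/\gamma]$.

As $L\to\infty$, both $a^K$ and $\delta$ tend to zero uniformly in $h$. So for $L$ large, independently of $h$, we have $a^K\le\sigma/2$, $\chi_\infty\le(1+\sigma)\chi$, and
\begin{equation}
\label{eq:taylor}
\tau(w^+-\xi)\le(1-a)\Lambda+(1+\sigma)hm\,\xi\qquad\text{for }0\le\xi\le Z\delta<w^+.
\end{equation}

\paragraph{The road.}
Divide the steps before the final stretch into \emph{epochs} of $K+(Z+1)r$ steps. In an epoch starting at $i_0\ge2$, let $i_s=i_0+sr$ for $0\le s<Z$. Set $b_j=\delta/t$ for $i_s\le j<i_s+t$, and $b_j=0$ elsewhere. The \emph{window} after bump $s$ is $W_s=\{i_s+t,\ldots,i_s+2t-1\}$.

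The dips are chosen one epoch at a time. Let $i^*$ be the first step in a window of the epoch at which the planner chooses $w_{i^*}\ge w^+-\sigma\delta$. If there is no such step, the epoch has no dip. Otherwise, let $D$ rise linearly from $0$ at $i^*+K-1$ to $(Z+1)\delta$ at $i^*+K+t-1$, and return linearly to $0$ in $t$ more steps. This dip ends within the epoch and does not alter $w_2,\ldots,w_{i^*}$. Since $1/t\le h\gamma/\sigma$, we obtain a test road for all large $L$, independently of $h$.

We show that each epoch contributes at least $(1-19\sigma)^2\rho$ to~\eqref{eq:formula}.

\paragraph{Case 1: the epoch has no dip.}
Let $i$ be one of the $Zt$ steps in the windows. There is no dip within $2K$ steps after $i$. Apply Lemma~\ref{lem:test}(ii) and Lemma~\ref{lem:one} with preview $2K$, for which the value of $\delta$ is at most $a^K$ times its present value. This gives $A_i\ge w^+-a^K\delta\ge w^+-\sigma\delta/2$. Since $w_i<w^+-\sigma\delta$, Lemma~\ref{lem:test}(i) shows that these steps contribute at least
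\[
Zt\,\frac{hm}{2}\Big(\frac{\sigma\delta}{2}\Big)^2\ge\frac{Z\sigma^3m\delta^2}{8\gamma}\ge\frac{m\delta^2}{2\gamma}\ge\frac{\chi\delta^2}{2}=\rho.
\]

\paragraph{Case 2: $i^*\in W_s$.}
The curve through $(i_s,w^+)$ has deficit at most $\delta$ on $\{i_s,\ldots,i^*\}$. At $i^*$ its deficit is at least $a^{2t-2}\delta\ge(1-2\sigma)\delta$.

Let $\xi\in(\sigma\delta,(1-2\sigma)\delta)$, and let $x$ be the curve with deficit $\xi$ at $i^*$. Then $x_{i_s}>w^+\ge w_{i_s}$ and $x_{i^*}<w_{i^*}$. So, for all but finitely many $\xi$, the curve $x$ is crossed upward at some step $i$ with $i_s<i\le i^*$. There $x_i<w_i\le w^+$, so its deficits $\xi_j$ are positive for $j\ge i$. They are at most $\delta$ for $i\le j\le i^*$, and in the rest of the epoch
\[
\xi_j=a^{j-i^*}\xi+\sum_{i^*\le k<j}a^{j-1-k}b_k\le Z\delta.
\]
The dip is deeper than $Z\delta$. Hence the first step $j^*\ge i$ at which $x$ exceeds the upper bound satisfies
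\[
j^*\le i^*+K+t-1\le i+K+3(t-1).
\]
By Lemma~\ref{lem:test}(iii) and~\eqref{eq:taylor}, the loss of the crossing satisfies
\[
\Lambda-q_i(x_i)\ge(1-3\sigma)\eps-(1+\sigma)\,hm\sum_{j=i}^{j^*-1}a^{j-i}\xi_j.
\]
We split $hm\sum_ja^{j-i}\xi_j$ into three parts:
\begin{itemize}
\item the steps $j<i^*$ give at most $hm(2t-2)\delta\le4\sigma\chi_\infty\delta$;
\item the terms $a^{j-i^*}\xi$ give at most $\chi_\infty\xi$;
\item the later bumps of the epoch give at most $\chi_\infty\sum_ka^{k+1-i^*}b_k$. By the choice of $r$, this is at most $\chi_\infty\delta(\sigma+\sigma^2+\cdots)\le2\sigma\chi_\infty\delta$.
\end{itemize}
Since $\eps=\chi\delta$ and $(1+\sigma)^2\le1+3\sigma\le2$, we get
\[
\Lambda-q_i(x_i)\ge\chi\big[(1-3\sigma)\delta-(1+\sigma)^2(\xi+6\sigma\delta)\big]\ge\chi\big[(1-18\sigma)\delta-\xi\big].
\]
All losses are nonnegative, and $|dx_i/d\xi|=a^{i-i^*}\ge1$. Therefore
\[
\sum_{i=i_s+1}^{i^*}U_i(w)\ge\int_{\sigma\delta}^{(1-18\sigma)\delta}\chi\big[(1-18\sigma)\delta-\xi\big]\,d\xi=(1-19\sigma)^2\rho.
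\]

\paragraph{Conclusion.}
Every term of~\eqref{eq:formula} is nonnegative, so the contributions of the epochs add up. Letting $n\to\infty$ gives
\[
R(L)\ge\frac{(1-19\sigma)^2\rho}{L+(Z+1)rh}.
\]
Here $(Z+1)rh$ is bounded independently of $L$ and $h$, and $\sigma$ is arbitrarily small. The proposition follows.\qed

\end{document}
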